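# THE LOCK TIME OF THE M-PAST MINOR SUBSPACE TRACKER AT HIGH SIGNAL-TO-NOISE RATIO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The M-PAST algorithm of Douglas and Sun normalizes its gain by the same output energy that it tries to minimize. We ask how long it stays near the minor subspace when little of this energy is left. We treat the exact recursion for independent Gaussian signals in white noise of variance $\sigma^2$, started near the true subspace. The window length $N=1/(1-\lambda)$ tends to infinity, after which the error threshold tends to zero. If $\sigma^2=N^{-\beta}$ with $\beta>1$, the error crosses the threshold within a bounded number of windows, at a time governed by the $(2/\beta)$th moment of a random matrix product. If $N\sigma^2$ has a finite positive limit and the initial gain is mean-square stable, the crossing takes $N^{a/2+o(1)}$ samples, where $a>2$ is the tail index of an LMS filter at a step size that the algorithm selects itself. In this second regime we also derive the learning curve. It shows that lowering the noise raises the steady-state subspace error and weakens the self-correction of orthonormality errors.

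## 1. INTRODUCTION

Minor subspace analysis (MSA) uses a sequence of $n$-dimensional vectors $\mathbf x(k)$ to adapt an $(m\times n)$ matrix $\mathbf W(k)$ with orthonormal rows, so that the output $\mathbf y(k)=\mathbf W(k-1)\mathbf x(k)$ has the least possible energy. In array processing, the rows of $\mathbf W(k)$ estimate the noise subspace.

Douglas and Sun [1] obtained an $\mathcal O(mn)$ least-squares method for this task, called M-PAST. It reverses the search direction of a Householder form of Yang's projection approximation subspace tracking (PAST) algorithm [2] and adds the self-stabilizing terms of [3]. Their motivation was the poor convergence of gradient methods on ill-conditioned data. Their analysis, like other standard analyses of subspace trackers [4, 5], holds the input covariance fixed while the forgetting factor $\lambda$ tends to one. Finite-sample bounds are available for a principal subspace version of PAST [6].

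The simplest ill-conditioned input is a signal in weak noise, and here the order of the limits matters. The M-PAST gain contains the inverse of the output energy, so a tracker that is doing well keeps raising its own step size. It is therefore natural to ask how long M-PAST remains *locked*, that is, within a small fixed distance of the minor subspace. To our knowledge, this question has not been studied.

Related effects are known. Error "sparks" were observed in fixed-step noise subspace trackers in [7], and bursting is familiar in adaptive control [8]. Normalized optimizers approach a stability boundary and can produce loss spikes [9]–[11], with rigorous results in the deterministic case [10, 11]. A mean-field theory places normalized stochastic gradient descent at the mean-square stability boundary when batches are small [12]. For a *fixed* step size, random linear recursions have power-law tails [13, 14], a fact applied to stochastic gradient descent in [15, 16]; see also the large-deviation theory of spikes in [17]. These works do not determine an exit time when the step size is driven by the heavy-tailed error itself.

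In this paper, we determine that time for M-PAST with independent Gaussian data, a long window $N=1/(1-\lambda)$, an accurate initial estimate, and a small threshold. The behavior changes when the signal-to-noise ratio (SNR) is of order $N$. At that SNR, given a mean-square stable initial gain, lock lasts for a power of $N$ that we identify. At an SNR of order $N^\beta$, $\beta>1$, lock is lost within a bounded number of windows. The mean-square stability limit does not give the time of this loss: the tracker passes that limit and stays locked until a fractional moment becomes unstable.

## 2. THE M-PAST ALGORITHM

Let $\|\cdot\|$ denote the Euclidean or Frobenius norm. With $\mathbf S(0)=\delta\mathbf I$, $\delta>0$, M-PAST computes

$$\mathbf y(k)=\mathbf W(k-1)\mathbf x(k),\quad \mathbf u(k)=\mathbf W^T(k-1)\mathbf y(k),\quad \mathbf e(k)=\mathbf x(k)-\mathbf u(k), \tag{1}$$

$$\mathbf S(k)=\lambda\mathbf S(k-1)+\mathbf y(k)\mathbf y^T(k), \tag{2}$$

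$$\mathbf g(k)=\mathbf S^{-1}(k)\mathbf y(k)=\frac{\mathbf S^{-1}(k-1)\mathbf y(k)}{\lambda+\mathbf y^T(k)\mathbf S^{-1}(k-1)\mathbf y(k)}. \tag{3}$$

Here $\mathbf S$ and $\mathbf g$ are the $\mathbf R_{\mathbf{yy}}$ and $\mathbf k$ of [1]. Writing $\mathbf W=\mathbf W(k-1)$ and $\mathbf z=(\mathbf W\mathbf W^T)^2\mathbf g$, the coefficient update is

$$\mathbf W(k)=\mathbf W-\frac{\mathbf z\mathbf x^T-\mathbf g\mathbf u^T+\frac12\|\mathbf e\|^2\mathbf g\mathbf z^T\mathbf W}{1+\frac14\|\mathbf e\|^2\|\mathbf g\|^2}. \tag{4}$$

If $\mathbf W\mathbf W^T=\mathbf I$, then (4) becomes

$$\mathbf W(k)=\mathbf W-\frac{\mathbf g\mathbf v^T}{1+\frac14\|\mathbf e\|^2\|\mathbf g\|^2},\qquad \mathbf v=\mathbf e+\tfrac12\|\mathbf e\|^2\mathbf W^T\mathbf g. \tag{5}$$

This is the Householder reflection of the rows of $\mathbf W$ along $\mathbf v$, so it preserves orthonormality.

The last numerator term of (4) appears with the opposite sign in [1, Eqns. (19)–(20)]. Negating the gain in the principal subspace update, as prescribed there, gives the sign in (4). Only this sign yields a Householder reflection.

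## 3. LOCK TIME AND TAIL INDEX

We consider the array model

$$\mathbf x(k)=\mathbf E_1\mathbf s(k)+\sigma\boldsymbol\nu(k). \tag{6}$$

The matrix $\mathbf E_1$ has $d=n-m\ge1$ orthonormal columns. The vectors $\mathbf s(k)\sim\mathcal N(\mathbf 0,\mathbf\Lambda)$ and $\boldsymbol\nu(k)\sim\mathcal N(\mathbf 0,\mathbf I)$ are all independent, and $\mathbf\Lambda=\mathrm{diag}\{\ell_1,\dots,\ell_d\}$ is positive definite.

The error matrix is $\mathbf Q(k)=\mathbf W(k)\mathbf E_1$. Its squared norm is the sum of the squared sines of the principal angles between the estimate and the minor subspace. The *lock time* is

$$\tau_\varepsilon=\min\{k:\|\mathbf Q(k)\|>\varepsilon\}. \tag{7}$$

If $\mathbf S$ is frozen at $r\mathbf I$, each row of $\mathbf Q$ behaves to first order like the error of an LMS filter with step size $1/r$. At each step it is multiplied by an independent copy of $\mathbf A=\mathbf I-\mathbf s\mathbf s^T/r$. For $\alpha>0$, define

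$$\kappa(\alpha,r)=\lim_{j\to\infty}\big(E\|\mathbf A_1\cdots\mathbf A_j\|^\alpha\big)^{1/j},\qquad a(r)=\sup\big(\{0\}\cup\{\alpha:\kappa(\alpha,r)<1\}\big). \tag{8}$$

When positive, $a(r)$ is Kesten's tail index for this filter [13]–[16]. For $r>\max_i\ell_i$, let

$$\varphi(r)=\sum_{i=1}^d\frac{\ell_i}{2(r-\ell_i)}, \tag{9}$$

and let $r_2$ be the root of $\varphi(r)=1$. Then $1/r_2$ is the classical mean-square stability limit of LMS [18]. For $r>r_2$, put $J(r)=1/(1-\varphi(r))$.

Lemma 1 of the Appendix shows that $a(r)$ is finite and continuous and tends to zero as $r\to0$. It also shows that $a(r_2)=2$ and that $a(r)>2$ for $r>r_2$.

## 4. ANALYSIS

We make three assumptions:

1. the input obeys (6), and (1)–(4) are carried out in exact arithmetic;
2. $N=1/(1-\lambda)\to\infty$ and $\sigma=\sigma_N>0$, with $m$, $n$, $\mathbf\Lambda$ and $\delta$ fixed; and
3. $\mathbf W(0)$ is deterministic with orthonormal rows, and $\mathbf Q(0)\to\mathbf 0$ as $N\to\infty$.

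The third assumption includes a start at the exact minor subspace. We make no approximation of $\mathbf S(k)$, and we do not assume that it is independent of $\mathbf W(k)$.

We say that a random variable $X=X_{N,\varepsilon}$ *concentrates on* a set $\mathcal I$ if, for every $\theta>0$,

$$\lim_{\varepsilon\to0}\ \limsup_{N\to\infty}\ \Pr\{\mathrm{dist}(X,\mathcal I)>\theta\}=0. \tag{10}$$

All proofs are given in the Appendix.

**Theorem 1:** *Let $\sigma^2=N^{-\beta+o(1)}$ with $\beta>1$. Then $\tau_\varepsilon/N$ concentrates on $[T_-,T_+]$, where*

$$T_-=\inf\{t\ge0:a(\delta e^{-t})\le 2/\beta\},\qquad T_+=\inf\{t\ge0:a(\delta e^{-t})<2/\beta\}. \tag{11}$$

*Both times are finite, and they are equal for all but countably many $\beta$. If $\delta>r_2$, then $T_->\log(\delta/r_2)$.*

Thus there is a fixed $\varepsilon>0$ that the error exceeds within $(T_++1)N$ samples, with probability at least $0.99$ for all large $N$. This happens although the noise vanishes and the tracker may start at the right answer.

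The mechanism is as follows. Almost no energy enters (2), so $\mathbf S(tN)\approx\delta e^{-t}\mathbf I$. The mean-square limit is passed at $t=\log(\delta/r_2)$ with no visible effect. Large excursions occur at a rate of roughly $\sigma^{a(r)}$ per sample, which reaches one per window only when $a(r)=2/\beta$.

Now suppose that $N\sigma^2\to b\in(0,\infty)$ and $\delta>r_2$. Let $r(t)$ solve

$$\frac{dr}{dt}=bJ(r)-r,\qquad r(0)=\delta. \tag{12}$$

Since $J$ decreases from infinity to one on $(r_2,\infty)$, $r(t)$ tends monotonically to the unique $r_*>r_2$ satisfying $r_*(1-\varphi(r_*))=b$.

To examine self-stabilization, we perturb $\mathbf W(0)$ in (1)–(4) with the data held fixed. Let $\mathbf D(k)$ be the resulting first variation of $\mathbf W(k)\mathbf W^T(k)$, with $\mathbf D(0)$ independent of $N$.

**Theorem 2:** *Let $N\sigma^2\to b\in(0,\infty)$ and $\delta>r_2$. In probability, uniformly for $t$ in bounded intervals,*

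$$\mathbf Q(tN)\to\mathbf 0,\qquad \mathbf S(tN)\to r(t)\mathbf I, \tag{13}$$

$$\sum_{k<tN}\|\mathbf Q(k)\|^2\to m\int_0^t\frac{bJ(r(u))}{r(u)}\Big(\frac d2+\varphi(r(u))\Big)du, \tag{14}$$

$$\mathbf D(tN)\to\exp\Big(-2\int_0^t\frac{b}{r(u)}\,du\Big)\mathbf D(0). \tag{15}$$

**Theorem 3:** *Under the hypotheses of Theorem 2, $\log\tau_\varepsilon/\log N$ concentrates on the single value $a(r_*)/2$. This value exceeds one and tends to one as $b\to0$.*

Letting $t\to\infty$ in (14) and (15) gives the steady-state values

$$N\times\text{(time-averaged squared error)}=m\Big(\frac d2+\varphi(r_*)\Big),\qquad \text{decay rate of }\mathbf D=2\big(1-\varphi(r_*)\big), \tag{16}$$

with the rate measured per window. As $b$ falls from infinity to zero, $\varphi(r_*)$ rises from zero to one. The scaled error therefore *increases* as the noise is reduced, from $md/2$ to $m(d+2)/2$, and neither limit depends on the signal spectrum. Meanwhile the self-stabilization rate falls from $2$, the value given by the differential equation in [1], to zero.

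Apart from (15), these results also hold when (4) is replaced by the orthonormal polar factor of $\mathbf W-\mathbf g\mathbf e^T$. That factor equals $(\mathbf I+\|\mathbf e\|^2\mathbf g\mathbf g^T)^{-1/2}(\mathbf W-\mathbf g\mathbf e^T)$, so it obeys the expansion (17) on which the proofs rest.

## 5. NUMERICAL EXAMPLE

We evaluate the limits for a single unit-power source, with any $m$. The numbers below come from the formulas, and no simulations are reported. In this case $r_2=3/2$ and $\kappa(\alpha,r)=E|1-s^2/r|^\alpha$ with $s\sim\mathcal N(0,1)$. Theorems 2 and 3 give:

| $N\sigma^2$ | $r_*$ | Lock time exponent | $N\times$ error$/m$ | Decay rate of $\mathbf D$ |
|---|---|---|---|---|
| 3.04 | 3.72 | 3 | 0.68 | 1.63 |
| 1.80 | 2.61 | 2 | 0.81 | 1.38 |
| $\to0$ | $\to1.5$ | $\to1$ | $\to1.5$ | $\to0$ |

For $\sigma^2=N^{-2}$, the condition $\kappa(1,r)=1$ reduces to $E\{\max(s^2-r,0)\}=1/2$. The left side is strictly decreasing in $r$, and the root is $r\approx0.950$. With $\delta=2$, the value used in [1], the mean-square limit is passed after about $0.29N$ samples. Lock is lost after about $0.74N$ samples.

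## 6. CONCLUSIONS

We have determined the asymptotic lock time of M-PAST for independent Gaussian signals in weak white noise. With a mean-square stable initial gain, a window proportional to the SNR gives a lock time that is a power of the window length. A window that is polynomially shorter than the SNR gives a lock time of at most a bounded number of windows. The forgetting factor should therefore be chosen with the SNR in mind. Our results do not cover exactly noise-free data, scalings between the two regimes, or the behavior after lock is first lost.

## 7. APPENDIX

Put $\gamma=1/N$ and $h=\|\mathbf Q\|^2+\sigma^2$. The symbols $\mathbf Q,\mathbf S,\mathbf W,h$ refer to time $k$, and primes refer to time $k+1$. The symbols $\mathbf s,\boldsymbol\nu,\mathbf y,\mathbf e,\mathbf g$ refer to sample $k+1$, and $E_k$ is expectation given the first $k$ samples.

Positive constants $c,C$ do not depend on $N$ or $\varepsilon$. We write $G$ for any quantity of norm at most $C(1+\|\mathbf s\|+\|\boldsymbol\nu\|)^C$; all its conditional moments are bounded. We take $N$ large and suppress the rounding of times to integers.

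We have $\mathbf y=\mathbf Q\mathbf s+\sigma\mathbf w$, where $\mathbf w=\mathbf W\boldsymbol\nu\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of $\mathbf s$ and of the past. Suppose that the eigenvalues of $\mathbf S$ are at least $c$. Since $h$ is bounded, (1) and (3) give

$$\mathbf y=h^{1/2}G,\quad \mathbf e=G,\quad \mathbf E_1^T\mathbf e=\mathbf s+h^{1/2}G,\quad \mathbf g=\mathbf S^{-1}\mathbf y+(\gamma+h)h^{1/2}G.$$

Post-multiplying (5) by $\mathbf E_1$ then yields

$$\mathbf Q'=\mathbf Q-\mathbf S^{-1}(\mathbf Q\mathbf s+\sigma\mathbf w)\mathbf s^T+(\gamma h^{1/2}+h)G. \tag{17}$$

In particular, $\mathbf Q'=h^{1/2}G$.

The construction in Lemma 1 is that of [13, 14], and we include a proof for completeness. The use of such functions near a fixed point follows [19].

**Lemma 1:**

*(i) For each $\alpha,r>0$, there is a probability measure $\pi$ on the unit sphere of $\mathbb R^d$ such that $F(\mathbf Q)=\int\|\mathbf Q\mathbf p\|^\alpha d\pi(\mathbf p)$ satisfies*

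$$c\|\mathbf Q\|^\alpha\le F(\mathbf Q)\le\|\mathbf Q\|^\alpha,\qquad E\,F(\mathbf Q\mathbf A)=\kappa(\alpha,r)F(\mathbf Q). \tag{18}$$

*(ii) $\kappa(\alpha,r)<1$ for $0<\alpha<a(r)$, and $\kappa(\alpha,r)>1$ for $\alpha>a(r)$. The function $a$ is finite and continuous, and $a(r)\to0$ as $r\to0$.*

*(iii) $a(r_2)=2$, and $a(r)>2$ for $r>r_2$.*

*Proof:* (i) Given $\pi$, draw $\mathbf p$ from $\pi$, weight the law of $\mathbf A\mathbf p/\|\mathbf A\mathbf p\|$ by $\|\mathbf A\mathbf p\|^\alpha$, and normalize. This defines a weakly continuous map on the compact convex set of probability measures on the sphere. By the Schauder–Tychonoff theorem it has a fixed point. For that fixed point, $E\,F(\mathbf Q\mathbf A)=\kappa_0F(\mathbf Q)$, where $\kappa_0>0$ is the normalizing constant.

If $\mathbf Q\ne\mathbf 0$, then $\mathbf Q\mathbf A\mathbf p$ is a nonconstant polynomial in $\mathbf s$, so it is almost surely nonzero. Hence $F(\mathbf Q)>0$, and homogeneity gives the bounds in (18). Iterating from $\mathbf Q=\mathbf I_d$ shows that the limit in (8) exists and equals $\kappa_0$.

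(ii) Let $\Phi$ be any continuous function of $(d\times d)$ matrices that is $\alpha$-homogeneous and positive away from zero. The same iteration gives

$$\min_{\|\mathbf Q\|=1}\frac{E\,\Phi(\mathbf Q\mathbf A)}{\Phi(\mathbf Q)}\le\kappa(\alpha,r)\le\max_{\|\mathbf Q\|=1}\frac{E\,\Phi(\mathbf Q\mathbf A)}{\Phi(\mathbf Q)}. \tag{19}$$

Using powers of one fixed $F$ as $\Phi$ shows that $\kappa$ is jointly continuous.

For $\|\mathbf Q\|=1$ we have $\|\mathbf Q\mathbf A\|\ge\|\mathbf Q\mathbf s\|\|\mathbf s\|/r-1$, so $F(\mathbf Q\mathbf A)$ is not almost surely constant. Taking $\Phi=F^\vartheta$ with $0<\vartheta<1$, the strict Jensen inequality and compactness give $\kappa(\vartheta\alpha,r)<\kappa(\alpha,r)^\vartheta$. Thus $\kappa^{1/\alpha}$ is strictly increasing in $\alpha$, which proves the two sign statements. The sets $\{r:a(r)>\alpha\}$ and $\{r:a(r)<\alpha\}$ are therefore open, so $a$ is continuous.

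Taking $\Phi=\|\cdot\|^\alpha$ gives $\kappa(\alpha,r)\ge2^\alpha q(r)$, where $q(r)=\min_{\|\mathbf Q\|=1}\Pr\{\|\mathbf Q\mathbf s\|\|\mathbf s\|\ge3r\}$. This probability is positive and tends to one as $r\to0$. Hence $a(r)\le\log_2(1/q(r))$ is finite and tends to zero.

(iii) For $\mathbf\Gamma=(r\mathbf I-\mathbf\Lambda)^{-1}$, the Gaussian fourth-moment formula gives

$$E\{\mathbf A\mathbf\Gamma\mathbf A\}=\mathbf\Gamma-2r^{-2}(1-\varphi(r))\mathbf\Lambda.$$

By (19) with $\Phi=\mathrm{tr}(\mathbf Q\mathbf\Gamma\mathbf Q^T)$, we have $\kappa(2,r_2)=1$, and $\kappa(2,r)<1$ for $r>r_2$. □

**Lemma 2:** *Fix $r>0$ and $\alpha>0$ with $\alpha\ne a(r)$. There are $\eta,L>0$ such that, with $V=\max(F,L\sigma^\alpha)$, whenever $\|\mathbf S-r\mathbf I\|\le\eta$ and $\|\mathbf Q\|\le\eta$,*

$$E_kF(\mathbf Q')-F(\mathbf Q)\le-ch^{\alpha/2}+C\sigma^\alpha\qquad\text{if }\alpha<a(r), \tag{20}$$

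$$E_kV(\mathbf Q')-V(\mathbf Q)\ge ch^{\alpha/2}\qquad\text{if }\alpha>a(r). \tag{21}$$

*Proof:* For $\eta\le\min(1,r/2)$, (17) gives $\mathbf Q'=\mathbf Q\mathbf A+(\eta\|\mathbf Q\|+\sigma)G$, with constants independent of $\eta$. For every $\vartheta>0$ and all vectors $\mathbf p_1,\mathbf p_2$,

$$\big|\,\|\mathbf p_1+\mathbf p_2\|^\alpha-\|\mathbf p_1\|^\alpha\big|\le\vartheta\|\mathbf p_1\|^\alpha+C_\vartheta\|\mathbf p_2\|^\alpha.$$

With (18), this gives

$$|E_kF(\mathbf Q')-\kappa F(\mathbf Q)|\le\vartheta\kappa F(\mathbf Q)+C_\vartheta(\eta^\alpha\|\mathbf Q\|^\alpha+\sigma^\alpha).$$

Choose $\vartheta$ small and then $\eta$ small. If $\kappa<1$, we obtain (20). If $\kappa>1$, we obtain $E_kF(\mathbf Q')\ge(1+c)F(\mathbf Q)-C\sigma^\alpha$. For large $L$, this proves (21) on the region $F(\mathbf Q)\ge L\sigma^\alpha$.

On the remaining region, $\|\mathbf Q\|\le C\sigma$. Consider the event

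$$1\le\|\mathbf s\|\le2,\qquad\|\mathbf w\|\ge L_1,\qquad\|\boldsymbol\nu\|\le L_1+1.$$

Its probability is positive and does not depend on $\mathbf W$. On it, (17) gives $\|\mathbf Q'\|\ge(cL_1-C-o(1))\sigma$, so $F(\mathbf Q')\ge2L\sigma^\alpha$ for a large constant $L_1$. On this region $V$ cannot decrease, and (21) follows. □

**Lemma 3:** *In the setting of Lemma 2, let $\rho_0\le\rho_1$ be bounded stopping times. Suppose that $\|\mathbf S(k)-r\mathbf I\|\le\eta$ and $\|\mathbf Q(k)\|\le\varepsilon\le\eta$ for $\rho_0\le k<\rho_1$. Put $H=\sum_{\rho_0\le k<\rho_1}h(k)^{\alpha/2}$. If $\alpha<a(r)$, then*

$$E\|\mathbf Q(\rho_1)\|^\alpha+EH\le CE\|\mathbf Q(\rho_0)\|^\alpha+C\sigma^\alpha E\{\rho_1-\rho_0\}, \tag{22}$$

$$EH\le C\varepsilon^\alpha+C\sigma^\alpha E\{\rho_1-\rho_0\}. \tag{23}$$

*If $\alpha>a(r)$, then*

$$\sigma^\alpha E\{\rho_1-\rho_0\}\le EH\le C\varepsilon^\alpha. \tag{24}$$

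*Proof:* Summing (20) gives (22). Summing it only on the event $\rho_0<\rho_1$, where $\|\mathbf Q(\rho_0)\|\le\varepsilon$, gives (23).

Summing (21) gives $cEH\le L\sigma^\alpha+E\{\|\mathbf Q(\rho_1)\|^\alpha;\ \rho_0<\rho_1\}$. To bound the overshoot, recall that $\mathbf Q'=h^{1/2}G$, and that $h^{1/2}\le2\varepsilon$ before $\rho_1$. For any $L_2>0$, on the event $\rho_0<\rho_1$,

$$\|\mathbf Q(\rho_1)\|^\alpha\le(2L_2\varepsilon)^\alpha+\sum_{\rho_0\le k<\rho_1}h(k)^{\alpha/2}\|G\|^\alpha1\{\|G\|>L_2\}.$$

For a large constant $L_2$, the last sum has expectation at most $cEH/2$. This proves the upper bound in (24), and the lower bound follows from $h\ge\sigma^2$. □

We also need (22) along a moving level. Let $r(t)$ be positive and continuous on $[0,T]$, with $\alpha<a(r(t))$ throughout. By compactness, $[0,T]$ splits into finitely many intervals on each of which Lemma 3 applies with one fixed $r$, provided that $\|\mathbf S(k)-r(k/N)\mathbf I\|$ and $\|\mathbf Q(k)\|$ are at most a small $\eta$. If these bounds hold before a stopping time $\rho\le TN$, successive use of (22) gives

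$$E\|\mathbf Q(\rho)\|^\alpha+E\sum_{k<\rho}h(k)^{\alpha/2}\le C\big(\|\mathbf Q(0)\|^\alpha+N\sigma^\alpha\big). \tag{25}$$

**Proof of Theorem 1:**

Finiteness of $T_\pm$ and the final assertion follow from Lemma 1. Since $T_+(\beta)\le T_-(\beta')$ for $\beta<\beta'$, the intervals $(T_-,T_+)$ are disjoint for different $\beta$. Only countably many can be nonempty.

Fix $\theta>0$, and put $r(t)=\delta e^{-t}$ and $T=T_++\theta$. Let $\rho$ be the first $k$ at which $\|\mathbf Q(k)\|>\varepsilon$ or $\|\mathbf S(k)-r(k/N)\mathbf I\|>\eta$, capped at $TN$. The constant $\eta$ is chosen small enough for the finitely many uses of Lemma 3 below, and $\varepsilon\le\eta$.

*Step 1: little energy enters $\mathbf S$ before $\rho$.* For each $t\in[0,T]$, choose $\alpha\in(2/\beta,2]$ with $\alpha\ne a(r(t))$. By compactness, finitely many such choices serve a partition of $[0,T]$ into intervals.

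Since $N\sigma^\alpha\to0$, either (23) or (24) bounds the expected sum of $h^{\alpha/2}$ over each interval, up to time $\rho$, by $C\varepsilon^\alpha+o(1)$. Since $h\le2\varepsilon^2$ before $\rho$,

$$E\sum_{k<\rho}\|\mathbf y(k+1)\|^2\le CE\sum_{k<\rho}h(k)\le C\varepsilon^2+o(1).$$

By (2), the sum on the left bounds $\|\mathbf S(\rho)-\lambda^\rho\delta\mathbf I\|$. Also, $\lambda^k-e^{-k/N}\to0$ uniformly. Markov's inequality gives

$$\Pr\{\rho\ne\min(\tau_\varepsilon,TN)\}\le C\varepsilon^2+o(1). \tag{26}$$

*Step 2: lock is not lost early.* Suppose that $T_->\theta$, since otherwise there is nothing to prove. By continuity, some $\alpha>2/\beta$ satisfies $\alpha<a(r(t))$ on $[0,T_--\theta]$. Apply (25) at the time $\min(\rho,(T_--\theta)N)$. Its right side tends to zero, so the probability that $\|\mathbf Q\|>\varepsilon$ at that time tends to zero.

*Step 3: lock is lost in time.* Choose $t_1\in[T_+,T)$ with $a(r(t_1))<2/\beta$, and choose $\alpha$ strictly between these two numbers. For $t_2\in(t_1,T)$ close to $t_1$, (24) applies between $\min(\rho,t_1N)$ and $\min(\rho,t_2N)$. It gives

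$$(t_2-t_1)N\sigma^\alpha\Pr\{\rho\ge t_2N\}\le C.$$

Now $N\sigma^\alpha\to\infty$, so $\rho<t_2N$ with probability tending to one. Combining Steps 2 and 3 with (26) proves the theorem. □

**Two lemmas for the regime $N\sigma^2\to b$:**

From here on, $\gamma\le Ch$. Let $\mathcal K$ be the set of symmetric matrices with spectrum in a fixed compact subinterval of $(r_2,\infty)$. On $\mathcal K$, $J(\mathbf S)$ is a smooth matrix function. The next lemma uses the Poisson equation method of [20].

**Lemma 4:** *Let $Y$ be one of $\mathbf y\mathbf y^T$, $\|\mathbf Q\|^2$, or $\|\mathbf s\|^2\mathbf y\mathbf y^T$. There are functions $\Psi$ and $\bar Y$, with $\|\Psi(\mathbf Q,\mathbf S)\|\le C\|\mathbf Q\|^2$ and $\bar Y$ continuous, such that for $\mathbf S\in\mathcal K$,*

$$Y-\sigma^2\bar Y(\mathbf S)=\Psi(\mathbf Q,\mathbf S)-\Psi(\mathbf Q',\mathbf S')+\xi+\mathcal O(h^{3/2}), \tag{27}$$

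*where $E_k\xi=0$ and $\xi=hG$. For $Y=\mathbf y\mathbf y^T$, we have $\bar Y(\mathbf S)=J(\mathbf S)$. For the other two choices, $\bar Y(r\mathbf I)$ equals $mJ(r)(d/2+\varphi(r))/r$ and $2r\varphi(r)J(r)\mathbf I$, respectively.*

*Proof:* Freeze $\mathbf S$, and let $\tilde{\mathbf Q}$ be the right side of (17) without its remainder. In an eigenbasis of $\mathbf S$, each row of this linear recursion is an LMS error with step size $1/r_j$, where $r_j>r_2$. By Lemma 1(iii), the operator

$$(\mathcal T_{\mathbf S}\psi)(\mathbf Q)=E\,\psi(\mathbf Q-\mathbf S^{-1}\mathbf Q\mathbf s\mathbf s^T)$$

on the finite-dimensional space of quadratic forms has spectral radius less than one.

We have $E_kY=\psi(\mathbf Q)+\sigma^2\psi_0$, with $\psi$ quadratic (entrywise) and $\psi_0$ constant. Set $\Psi(\cdot,\mathbf S)=(\mathrm{Id}-\mathcal T_{\mathbf S})^{-1}\psi$. Its coefficients are smooth near $\mathcal K$. A cutoff extends them to bounded Lipschitz functions of all symmetric $\mathbf S$.

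Since $\mathbf w$ is centered and independent of $\mathbf s$,

$$E_k\{Y+\Psi(\tilde{\mathbf Q},\mathbf S)-\Psi(\mathbf Q,\mathbf S)\}=\sigma^2\bar Y(\mathbf S) \tag{28}$$

for a continuous $\bar Y$ that does not depend on $\mathbf Q$. Replacing $(\tilde{\mathbf Q},\mathbf S)$ by $(\mathbf Q',\mathbf S')$ changes $\Psi$ by $h^{3/2}G$, because $\mathbf Q'-\tilde{\mathbf Q}=hG$ and $\mathbf S'-\mathbf S=hG$. Let $\xi$ be $Y+\Psi(\mathbf Q',\mathbf S')$ minus its conditional mean. This gives (27).

Averaging (28) over the stationary law of the linear recursion shows that $\bar Y$ is the stationary mean of $Y$ when $\sigma=1$. In the eigenbasis, distinct rows are uncorrelated, since reversing the sign of $w_j$ reverses row $j$ alone. The second-moment matrix $\mathbf K$ of a row with eigenvalue $r$ solves

$$r(\mathbf\Lambda\mathbf K+\mathbf K\mathbf\Lambda)=2\mathbf\Lambda\mathbf K\mathbf\Lambda+\big(1+\mathrm{tr}(\mathbf\Lambda\mathbf K)\big)\mathbf\Lambda.$$

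The unique solution is $\mathbf K=\frac12J(r)(r\mathbf I-\mathbf\Lambda)^{-1}$. The three stated values now follow from

$$1+\mathrm{tr}(\mathbf\Lambda\mathbf K)=J,\qquad \mathrm{tr}\,\mathbf K=\frac{J(d/2+\varphi)}{r},\qquad J\,\mathrm{tr}\,\mathbf\Lambda+2\,\mathrm{tr}(\mathbf\Lambda^2\mathbf K)=2r\varphi J.\qquad\square$$

**Lemma 5:** *Let $r(t)$ solve the differential equation in (12), and suppose that the closed $\eta$-neighborhood of each $r(t)\mathbf I$ lies in $\mathcal K$. Put $\Delta(k)=\|\mathbf S(k)-r(k/N)\mathbf I\|$, and suppose that $\Delta(k)\le\eta$ for $k_0\le k<\rho$. Divide these times into blocks of length $N$, starting at $k_0,k_1,\dots$. If*

$$\Big\|\sum_{k_i\le j<k}\big[\mathbf y(j+1)\mathbf y^T(j+1)-\gamma bJ(\mathbf S(j))\big]\Big\|\le\zeta \tag{29}$$

*whenever $k_i\le k\le\min(k_{i+1},\rho)$, then $\Delta(k)\le\Delta(k_0)+C(\zeta+\gamma)$ for $k_0\le k\le\rho$. The constant does not depend on the number of blocks.*

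*Proof:* On block $i$, solve $d\tilde{\mathbf S}/dt=bJ(\tilde{\mathbf S})-\tilde{\mathbf S}$ starting from $\mathbf S(k_i)$. The eigenvectors of $\tilde{\mathbf S}$ stay fixed. Its eigenvalues obey the scalar equation, whose right side has derivative at most $-1$. Hence $\|\tilde{\mathbf S}-r(t)\mathbf I\|$ decays at least as fast as $e^{-t}$, and $\tilde{\mathbf S}$ remains in $\mathcal K$.

By (2), (29) and Gronwall's inequality, $\|\mathbf S(k)-\tilde{\mathbf S}(k/N)\|\le C(\zeta+\gamma)$ on the block. Thus $\Delta(k_{i+1})\le e^{-1}\Delta(k_i)+C(\zeta+\gamma)$ for each complete block. Summing the geometric series proves the lemma. □

**Proof of Theorem 2:**

Fix $T$, and choose $\alpha\in(2,3]$ with $\alpha<a(r(t))$ on $[0,T]$. For small $\eta$, let $\rho$ be the first $k$ at which $\|\mathbf Q(k)\|>\eta$ or $\Delta(k)>\eta$, capped at $TN$.

The right side of (25) tends to zero. Hence $\max_{k\le\rho}\|\mathbf Q(k)\|\to0$ in probability, and the expected sums of $h^{3/2}$ and $h^2$ up to $\rho$ tend to zero. Summing (27) and applying Doob's inequality to the $\xi$ terms gives

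$$\max_{k\le\rho}\Big\|\sum_{j<k}\big[Y(j)-\gamma b\bar Y(\mathbf S(j))\big]\Big\|\to0\quad\text{in probability}, \tag{30}$$

where $Y(j)$ is the value of $Y$ for the step from $j$ to $j+1$.

With $Y=\mathbf y\mathbf y^T$, Lemma 5 gives $\max_{k\le\rho}\Delta(k)\to0$ in probability. Therefore $\rho=TN$ with probability tending to one, which proves (13). Taking $Y=\|\mathbf Q\|^2$ in (30) proves (14).

For (15), let $\mathbf P=\mathbf W\mathbf W^T$ be arbitrary. Multiply (4) by its transpose and substitute $\|\mathbf x\|^2=\|\mathbf e\|^2+2\|\mathbf y\|^2-\mathbf y^T\mathbf P\mathbf y$. This expresses $\mathbf P'$ as a function of $\mathbf P$, $\mathbf g$, $\mathbf y$ and $\|\mathbf e\|^2$ that equals $\mathbf I$ whenever $\mathbf P=\mathbf I$. Only the derivative with respect to $\mathbf P$ therefore contributes to $\mathbf D'$.

Up to terms of order four and higher in $(\mathbf g,\mathbf y)$,

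$$\mathbf P'=\mathbf P-\mathbf B-\mathbf B^T+\|\mathbf e\|^2\mathbf P^2\mathbf g\mathbf g^T\mathbf P^2,\qquad \mathbf B=\mathbf P^2\mathbf g\mathbf y^T-\mathbf g\mathbf y^T\mathbf P+\tfrac12\|\mathbf e\|^2\mathbf g\mathbf g^T\mathbf P^3.$$

Differentiating at $\mathbf P=\mathbf I$ gives

$$\mathbf D'=\mathbf D-\mathbf M\mathbf D-\mathbf D\mathbf M^T+h^2\|\mathbf D\|G,\qquad \mathbf M=2\mathbf y\mathbf g^T-\mathbf g\mathbf y^T-\tfrac12\|\mathbf e\|^2\mathbf g\mathbf g^T. \tag{31}$$

Before $\rho$, with $r=r(k/N)$,

$$\mathbf M=\Big(\frac1r-\frac{\|\mathbf s\|^2}{2r^2}\Big)\mathbf y\mathbf y^T+\big(\Delta(k)+h^{1/2}\big)hG.$$

By (25) with exponent $2$, the sum of the terms $h\|G\|$ is bounded in probability. Using (13), (30) and summation by parts, we obtain

$$\sum_{k<tN}\mathbf M(k)\to\int_0^t b\Big(\frac Jr-\frac{\varphi J}{r}\Big)du\ \mathbf I=\int_0^t\frac br\,du\ \mathbf I \tag{32}$$

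uniformly in probability.

By (31), $\mathbf D(k)$ and its total variation are bounded in probability. A second summation by parts, using (32), therefore gives

$$\mathbf D(k)=\mathbf D(0)-2\gamma\sum_{j<k}\frac{b}{r(j/N)}\mathbf D(j)+o(1)$$

uniformly in probability. Gronwall's inequality yields (15). □

**Proof of Theorem 3:**

Put $a_*=a(r_*)$. By Lemma 1, $a_*>2$, and $a_*\to2$ as $b\to0$ because $r_*\to r_2$.

Fix $\theta\in(0,1)$ and choose the following, in order:

- exponents $0<\alpha_-<a_*<\alpha_+$, both within $\theta$ of $a_*$;
- $\alpha\in(2,3]$ such that none of $\alpha,2\alpha,4\alpha,\dots$ equals $a_*$;
- a power of two $p\ge2$ with $p(\alpha/2-1)>a_*$, so that also $p\alpha>a_*$;
- $\eta$ small enough for Lemma 5 with $r(t)\equiv r_*$, and for Lemma 2 at $r_*$ with the exponents $\alpha_\pm,\alpha,2\alpha,\dots,p\alpha$.

By Theorem 2, there is a $T_0$ such that at $k_0=T_0N$, with probability tending to one, $\tau_\varepsilon>k_0$ and $\|\mathbf S(k_0)-r_*\mathbf I\|\le\eta/2$. Also $E\|\mathbf Q(k_0)\|^{\alpha_-}\to0$, since $\mathbf Q$ is bounded.

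For $\varepsilon\le\eta$, let $\rho$ be the first $k\ge k_0$ at which $\|\mathbf Q(k)\|>\varepsilon$ or $\|\mathbf S(k)-r_*\mathbf I\|>\eta$, capped at $k_0+N^{a_*}$. The main task is to show that $\mathbf S$ does not exit first, even over polynomially many windows.

*Step 1: moments of the energy in a block.* Divide time from $k_0$ into blocks of length $N$. Let $H_i(\omega)$ be the sum of $h(k)^{\omega/2}$ over the times $k<\rho$ in block $i$.

Burkholder's inequality [21] states that, for martingale differences $\xi_k$ and $q\ge2$,

$$E\max_j\Big\|\sum_{k\le j}\xi_k\Big\|^q\le C_q\Big[E\Big(\sum_kE_k\|\xi_k\|^2\Big)^{q/2}+\sum_kE\|\xi_k\|^q\Big].$$

Suppose that $\xi_k=h^{\omega/2}G$ for the times $k<\rho$ in block $i$, and that $\xi_k=0$ otherwise. Since $H_i(q\omega)\le H_i(2\omega)^{q/2}$,

$$E\max_j\Big\|\sum_{k\le j}\xi_k\Big\|^q\le C\,E\{H_i(2\omega)^{q/2}\}. \tag{33}$$

Now take $\omega\in\{\alpha,2\alpha,\dots,p\alpha/2\}$ and $q=p\alpha/\omega$. Apply Lemma 2 with exponent $\omega$, and set $U=F$ if $\omega<a_*$ and $U=-V$ otherwise. In both cases,

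$$ch^{\omega/2}\le U(\mathbf Q)-E_kU(\mathbf Q')+C\sigma^\omega,\qquad |U(\mathbf Q)|+|U(\mathbf Q')|=h^{\omega/2}G.$$

Sum over the times $k<\rho$ in block $i$. This bounds $cH_i(\omega)$ by two boundary terms, a martingale covered by (33), and $CN\sigma^\omega$. The $q$th moment of each boundary term is at most $C\,EH_i(q\omega)$. Consequently,

$$E\{H_i(\omega)^q\}\le C\,E\{H_i(2\omega)^{q/2}\}+C(N\sigma^\omega)^q.$$

Iterate from $(\omega,q)=(\alpha,p)$ to $(p\alpha,1)$, noting that $(N\sigma^\omega)^q\le(N\sigma^\alpha)^p$. Summing over the blocks gives

$$\sum_iE\{H_i(\alpha)^p\}\le C\sum_iEH_i(p\alpha)+CN^{a_*}(N\sigma^\alpha)^p\le C\varepsilon^{p\alpha}+o(1). \tag{34}$$

The last step uses the choice of $p$ and applies (24), with the unstable exponent $p\alpha$, once to the whole interval from $k_0$ to $\rho$.

*Step 2: $\mathbf S$ stays near $r_*\mathbf I$.* Choose $\zeta$ so that $C\zeta<\eta/4$ in Lemma 5. On the event $\|\mathbf Q(\rho)\|\le\varepsilon$, Lemma 4 bounds the left side of (29) on block $i$ by

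$$C\varepsilon^2+\max_j\Big\|\sum_{k\le j}\xi_k\Big\|+CH_i(\alpha)+o(1).$$

Here the sum runs within the block, and the $o(1)$ term is deterministic and uniform in $i$.

By (33) with $\omega=2$ and $q=2p$, the martingale term has $2p$th moment at most $C\,E\{H_i(4)^p\}\le C\,E\{H_i(\alpha)^p\}$. For small $\varepsilon$, Markov's inequality, (34) and a union bound over the blocks show that (29) fails on this event with probability at most $C\varepsilon^{p\alpha}+o(1)$. By Lemma 5,

$$\Pr\{\|\mathbf S(\rho)-r_*\mathbf I\|>\eta,\ \|\mathbf Q(\rho)\|\le\varepsilon\}\le C\varepsilon^{p\alpha}+o(1). \tag{35}$$

*Step 3: the exit time.* By (24) with exponent $\alpha_+$,

$$E\{\rho-k_0\}\le C\sigma^{-\alpha_+}=\mathcal O\big(N^{(a_*+\theta)/2}\big).$$

Hence $\rho\le N^{a_*/2+\theta}$ with probability tending to one, and the cap is then not reached. By (35), $\rho=\tau_\varepsilon$ except on an event of probability $C\varepsilon^{p\alpha}+o(1)$.

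Finally, apply (22) with exponent $\alpha_-$ between $k_0$ and $\rho_1=\min(\rho,k_0+N^{a_*/2-\theta})$. This gives

$$\Pr\{\|\mathbf Q(\rho_1)\|>\varepsilon\}\le C\varepsilon^{-\alpha_-}\big(o(1)+N^{-\theta/2}\big)\to0.$$

Thus $N^{a_*/2-\theta}\le\tau_\varepsilon\le N^{a_*/2+\theta}$, except with probability $C\varepsilon^{p\alpha}+o(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof. □
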